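# Splitting the Forward-Backward Algorithm without Linearity: A Full Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Åkerman, Chenchene, Giselsson and Naldi characterized the averaged frugal splitting methods with minimal lifting for sums of $n$ maximal monotone and $m$ cocoercive operators. Their theorem assumes that the method is built from fixed scalar linear combinations and that the space has dimension at least $2n+m-1$. We remove the first assumption and lower the second to dimension two, which is optimal. In every finite dimension at least two, we characterize the averaged methods among all deterministic procedures that call each operator once and store $n-1$ vectors. Inputs, step sizes, order of calls and update may be arbitrary functions of the available information. We prove that the step sizes must be constant and the update linear. The inputs are then governed by a causal Lipschitz map subject to one monotonicity condition, and this map can be non-affine exactly when $n\ge3$ and $n+m\ge4$.

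## 1. Introduction

Operator splitting solves a structured problem by working with its terms one at a time. We study it for the inclusion
$$
\text{Find } y\in\mathcal H \text{ such that}\quad 0\in\sum_{i=1}^nA_i(y)+\sum_{j=1}^mC_j(y),\tag{1.1}
$$
where $\mathcal H$ is a real Hilbert space, $n\ge2$, $m\ge0$, the $A_i$ are maximal monotone, and $C_j$ is $\frac1{\beta_j}$-cocoercive for a given $\beta_j>0$. For $n=2$, the standard methods are those of Douglas–Rachford [9] and Davis–Yin [6]. Both are *frugal*, meaning that an iteration calls each operator once, and both store a single vector.

More operators require more memory. Ryu [13] proved this for three operators, and [10, 11] showed that frugal methods built from linear combinations need $n-1$ stored vectors. Methods attaining this bound have *minimal lifting*. Åkerman, Chenchene, Giselsson and Naldi [1, Theorem 4.13] determined all the averaged ones, assuming $\dim\mathcal H\ge2n+m-1$. They are the iterations
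$$
x=J_{\Gamma A}\big(\Gamma Lx-\Gamma HC(Kx)+\Gamma Mz\big),\qquad z^+=z-\theta M^Tx,
$$
whose real coefficient matrices obey certain causality and consistency conditions together with
$$
2\Gamma^{-1}-L-L^T\succeq MM^T+\tfrac12(H-K^T)\operatorname{diag}(\beta)(H^T-K).\tag{1.2}
$$

Related convergent families appear in [2, 4, 5, 15, 16], and [12] characterizes the convergent two-operator methods for convex minimization. The characterizations in [1, 12, 13] take linearity as part of the definition of a method. They therefore exclude step sizes that react to earlier outputs, nonlinear processing of those outputs, and adaptive orders of evaluation, although nonlinear ingredients are common in splitting [7, 8]. This raises the question:

> *Which frugal methods with minimal lifting are averaged, if nothing is assumed about the computations between the calls?*

We keep the five requirements of [1], but drop all structure from the first.

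- **(P1) Splitting.** The map $T$ accesses $A_i$ through resolvents and $C_j$ through direct evaluations. All other computations are deterministic and otherwise arbitrary.
- **(P2) Frugality.** One evaluation of $T$ calls every operator once.
- **(P3) Minimal lifting.** $T$ acts on $\mathcal H^{n-1}$.
- **(P4) Fixed-point encoding.** Solvable problems give fixed points, and fixed points give solutions.
- **(P5) Averagedness.** For a fixed $\theta\in(0,1)$ and every problem, $T$ is $\theta$-averaged in the product norm.

For $2\le\dim\mathcal H<\infty$, we prove that these requirements describe exactly Algorithm 1. Finite dimension is what gives (P3) meaning here, since otherwise all powers of $\mathcal H$ are isometric.

---

**Algorithm 1.** All methods satisfying (P1)–(P5).

**Pick:** $\theta\in(0,1)$, $\Gamma=\operatorname{diag}(\gamma)\succ0$, a linear map $M:\mathcal H^{n-1}\to\mathcal H^n$ with range $\{b:\sum_ib_i=0\}$, and a causal pair of maps $L:\mathcal H^{n+m}\to\mathcal H^n$, $K:\mathcal H^{n+m}\to\mathcal H^m$ (Definition 2.2).

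**Let:** $G(x,u):=\Gamma^{-1}x-L(x,u)$. With $\Delta$ denoting the increment between two points $(x,u)$ and $(x',u')$, set
$$
Q:=\langle\Delta x,\Delta G\rangle-\tfrac12\|M^*\Delta x\|^2,\qquad \sigma_j:=\langle\Delta K_j,\Delta u_j\rangle-\tfrac1{\beta_j}\|\Delta u_j\|^2 .
$$

**Require:**

- **(a)** $K_j(x,u)=y$ for all $j$ and $\sum_iG_i(x,u)=\sum_ju_j$, whenever $x=(y,\dots,y)$.
- **(b)** $Q\ge0$ whenever $\sigma_1,\dots,\sigma_m\ge0$.

**Iterate:** from $z\in\mathcal H^{n-1}$, compute in causal order
$$
x_i=J_{\gamma_iA_i}\big(\gamma_iM_iz+\gamma_iL_i(x,u)\big),\qquad u_j=C_j\big(K_j(x,u)\big),
$$
and set $z^+=z-\theta M^*x$.

---

### 1.1. Organization of the paper

Section 2 sets up the model. Section 3 treats fixed-point encoding and extracts a first affine structure from the convexity of fixed-point sets. Section 4 proves the characterization. Section 5 gives special cases and shows that the dimension thresholds are sharp.

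### 1.2. Contributions

- We characterize (P1)–(P5) without assuming linearity, continuity or measurability of the method (Theorem 4.12).
- We deduce the theorem of [1] in every Hilbert space of dimension at least two (Corollary 5.1). It fails in dimension one for all $n$ and $m$ (Example 5.4).
- For $n=2$, we show that the only method is Davis–Yin with a positive definite relaxation matrix (Corollary 5.2).
- We show that non-affine methods exist if and only if $n\ge3$ and $n+m\ge4$ (Proposition 5.3).

### 1.3. Notation

Unless stated otherwise, $2\le\dim\mathcal H<\infty$. We write $J_A=(\mathrm{Id}+A)^{-1}$, and $\iota_E$ is the indicator function of a set $E$. See [3] for background.

Let $\mathcal Z:=\mathcal H^{n-1}$, $\mathbb 1y:=(y,\dots,y)\in\mathcal H^n$ and $\mathcal D:=\{\mathbb 1y:y\in\mathcal H\}$, so that $\mathcal D^\perp=\{b:\sum_ib_i=0\}$. The tuple $e_i\xi$ has $\xi$ in position $i$ and zeros elsewhere. The symbol $\Delta$ always means primed minus unprimed.

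If a linear map $M:\mathcal Z\to\mathcal H^n$ has range $\mathcal D^\perp$, then $M$ is injective, each component $M_i:\mathcal Z\to\mathcal H$ is onto, and $M^*$ is onto with kernel $\mathcal D$.

## 2. Algorithmic model

**Definition 2.1 (Frugal scheme with minimal lifting).** A *scheme* receives $z\in\mathcal Z$ and calls each of the $n+m$ operators once. Before each call, it selects an operator not yet called.

- For $A_i$, it selects $p_i\in\mathcal H$ and $\gamma_i>0$, and receives the answer $x_i=J_{\gamma_iA_i}(p_i)$.
- For $C_j$, it selects $v_j\in\mathcal H$, and receives the answer $u_j=C_j(v_j)$.

It then returns $T(z):=z^+\in\mathcal Z$. All selections, and $z^+$, are arbitrary functions of $z$ and the answers received so far.

A scheme can be fed any answers. We call $(z,x,u)\in\mathcal Z\times\mathcal H^n\times\mathcal H^m$ a *run*. It determines
$$
a_i:=\gamma_i^{-1}(p_i-x_i),\qquad v_j,\qquad\delta:=z-z^+,
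$$
which we regard as functions of $(z,x,u)$. A run is *stationary* if $\delta=0$. It *belongs* to a problem (1.1) if $a_i\in A_i(x_i)$ and $u_j=C_j(v_j)$ for all $i,j$. By induction over the calls, this happens exactly when $(x,u)$ are the answers obtained in evaluating $T(z)$ for that problem.

### 2.1. Causality

If one answer is changed, the calls up to and including the one being answered keep their order, inputs and step sizes. In particular, $v_j$ does not depend on $u_j$, and
$$
a_i(z,x+e_i\xi,u)=a_i(z,x,u)-\gamma_i(z,x,u)^{-1}\xi.\tag{2.1}
$$
Also, changing the answer of either of two operators does not change which of the two is called first.

**Definition 2.2 (Causal pair).** The pair $(L,K)$ is *causal* if the entries of $(x,u)$ can be revealed one at a time, each position being chosen from the entries already revealed, so that $L_i(x,u)$ is determined before $x_i$ is revealed and $K_j(x,u)$ is determined before $u_j$ is revealed.

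Algorithm 1 is thus a scheme, with $a=Mz-G(x,u)$, $v=K(x,u)$ and $\delta=\theta M^*x$.

### 2.2. Equivalence of algorithms

Two schemes are *equivalent* if, after multiplying the state of one by a positive constant, they have the same functions $a,v,\delta$. They then have the same maps $T$ and, by (2.1), the same step sizes and inputs. Equivalence preserves (P4) and (P5).

## 3. Necessary and sufficient conditions for fixed-point encoding

A scheme is a *fixed-point encoding* if there is an $\mathcal H$-valued function $s$ of the run such that, for every problem, the following hold. If (1.1) is solvable, then $\operatorname{Fix}T\ne\emptyset$. At every fixed point, $s$ solves (1.1).

The next result adapts an argument of [13, 10] and [1, Proposition 3.2].

**Proposition 3.1.** *A scheme is a fixed-point encoding if and only if:*

1. *every stationary run has $x_i=v_j=y$ for some $y$ and all $i,j$, and $\sum_ia_i+\sum_ju_j=0$;*
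2. *for all $y,b,u$ with $\sum_ib_i+\sum_ju_j=0$, some stationary run $(z,\mathbb 1y,u)$ has $a=b$.*

*Proof.* Sufficiency is immediate with $s=x_1$. Conversely, a stationary run belongs to each problem
$$
A_i(w)=a_i+t_i(w-x_i),\qquad C_j(w)=u_j+t_j'(w-v_j),\qquad t_i\ge0,\quad t_j'\in[0,\beta_j].
$$
The same point $s$ solves all of them. Varying $t$ and $t'$ gives item 1 with $y=s$. For item 2, take a fixed point for $A_i(w)=b_i+w-y$ and $C_j\equiv u_j$, a problem whose only solution is $y$. ∎

Minimal lifting enters through the following variant of the classical principle that convexity-preserving maps are affine. It is proved in the appendix.

**Lemma 3.2.** *Let $S$ be a closed convex subset of a Euclidean space, and let $f=(f_1,\dots,f_r):S\to\mathcal H^r$ be onto. Suppose that $f_i^{-1}(E)$ is closed and convex for every $i$ and every closed half-space $E\subset\mathcal H$. If $\dim S\le r\dim\mathcal H$, or if $f$ is injective, then $S$ is an affine subspace and $f$ is an affine bijection.*

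**Proposition 3.3.** *Consider a fixed-point encoding for which $\operatorname{Fix}T$ is always closed and convex. Then:*

1. *a run is stationary if and only if $x\in\mathcal D$, and the first call is always a resolvent call;*
2. *$a(z,\mathbb 1y,u)=M(y,u)z-g(y,u)$, where $M(y,u)$ is linear with range $\mathcal D^\perp$ and $\sum_ig_i(y,u)=\sum_ju_j$;*
3. *for fixed $u$ and $b$ with $\sum_ib_i+\sum_ju_j=0$, the unique solution $z=\zeta(y,b)$ of $a(z,\mathbb 1y,u)=b$ is affine in $y$.*

*Proof.* Fix $y,u$ and take $C_j\equiv u_j$ throughout. Let $S$ be the set of $z$ for which $(z,\mathbb 1y,u)$ is stationary. It equals $\operatorname{Fix}T$ when all $A_i=\partial\iota_{\{y\}}$, so it is closed and convex.

Given a closed half-space $E$, replace one $A_i$ by $(y+\partial\iota_E)^{-1}$, whose value at $y$ is $E$. Since $n\ge2$, stationary runs of the new problem still have $x=\mathbb 1y$. Its fixed-point set is therefore $\{z\in S:a_i(z,\mathbb 1y,u)\in E\}$, which must be closed and convex.

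By Proposition 3.1, $(a_1,\dots,a_{n-1})$ maps $S$ onto $\mathcal H^{n-1}$ and determines $a_n$. Lemma 3.2 gives $S=\mathcal Z$ and item 2. If some $C_j$ were called first at $z$, its input would depend only on $z$ and yet equal every $y$. This proves item 1.

At $z=\zeta(y,b)$, the first call satisfies $p_i(z)=y+\gamma_i(z)b_i$, so $\zeta(\cdot,b)$ is injective. Its image is $\operatorname{Fix}T$ for $A_i\equiv b_i$. Replacing $A_1$ by $b_1+\partial\iota_E$ gives the fixed-point set $\zeta(E,b)$. Item 3 follows by applying Lemma 3.2 to the inverse of $\zeta(\cdot,b)$. ∎

## 4. Necessary and sufficient conditions for nonexpansiveness

Replacing $\delta$ by $\delta/\theta$ is a bijection between $\theta$-averaged and nonexpansive schemes that preserves fixed points. It is therefore enough to study nonexpansive schemes.

Call two runs *compatible* if, for all $i,j$,
$$
\langle\Delta x_i,\Delta a_i\rangle\ge0\qquad\text{and}\qquad\beta_j\langle\Delta v_j,\Delta u_j\rangle\ge\|\Delta u_j\|^2.
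$$
We refer to the second group as the *forward conditions*. The following lemma is two-point interpolation, cf. [14].

**Lemma 4.1.** *A scheme is nonexpansive for every problem if and only if*
$$
2\langle\Delta\delta,\Delta z\rangle\ge\|\Delta\delta\|^2\quad\text{for all compatible pairs of runs.}\tag{4.1}
$$

*Proof.* The inequality says $\|\Delta z^+\|\le\|\Delta z\|$, and two runs of one problem are compatible. Conversely, compatible runs belong to a common problem. Take $A_i=\partial f_i$ with
$$
f_i(w)=\max\{\langle a_i,w-x_i'\rangle,\langle a_i',w-x_i'\rangle\}+\operatorname{dist}^2(w,[x_i,x_i']).
$$
Take $C_j\equiv u_j$ if $\Delta u_j=0$, and $C_j(w)=u_j+\frac{\langle w-v_j,\Delta u_j\rangle}{\langle\Delta v_j,\Delta u_j\rangle}\Delta u_j$ otherwise. ∎

Call $d\in\mathcal H^n$ *regular* if it has a zero entry or two linearly independent entries.

**Lemma 4.2.**

1. *Let $M$ have range $\mathcal D^\perp$, let $d$ be regular, and let $b\in\mathcal H^n$. The polyhedron $\{w:\langle d_i,M_iw-b_i\rangle\ge0\ \forall i\}$ contains a point where all $n$ constraints are equalities. If $\langle q,\cdot\rangle$ is bounded below on it, then $q=M^*(\nu_id_i)_i$ for some $\nu\in\mathbb R_+^n$.*
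2. *If $h:\mathcal H\to\mathcal H$ satisfies $h(p')-h(p)\in\mathbb R(p'-p)$ for all $p,p'$, then $h(p)=h(0)+cp$ for some $c\in\mathbb R$.*

*Proof.* If $\sum_i\nu_iM_i^*d_i=0$, then all $\nu_id_i$ are equal, and regularity forces them to vanish. Hence the functionals $\langle d_i,M_i\cdot\rangle$ with $d_i\ne0$ are linearly independent. This gives the required point, and Farkas' lemma gives $\nu$.

For item 2, write $h(p')-h(p)=c(p,p')(p'-p)$ for $p\neq p'$. The three ratios on a nondegenerate triangle agree, because the increments sum to zero. For two pairs and a point $r$ in general position, $c(p,p')=c(p,r)=c(q,r)=c(q,q')$. ∎

In the necessity arguments below, the scheme is a nonexpansive fixed-point encoding. Its fixed-point sets are closed and convex, so Proposition 3.3 applies.

**Lemma 4.3.** *Let $(z,x,u)$ be a run. Suppose that $x-\mathbb 1y$ is regular and that $\beta_j\langle y-v_j,u_j'-u_j\rangle\ge\|u_j'-u_j\|^2$ for all $j$. Put $M':=M(y,u')$. Then*
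$$
\delta=M'^*\big(\nu_i(x_i-y)\big)_i\quad\text{for some }\nu\in\mathbb R^n_+.\tag{4.2}
$$
*If moreover $\delta=\mu M'^*x$ with $\mu>0$, then*
$$
\langle x-\mathbb 1y,\;M'z-a-g(y,u')\rangle\ge\tfrac\mu2\|M'^*x\|^2.\tag{4.3}
$$

*Proof.* Put $b:=M'z-a-g(y,u')$. The stationary run $(z-w,\mathbb 1y,u')$ is compatible with the given one when $\langle x_i-y,M_i'w-b_i\rangle\ge0$ for all $i$. In that case $2\langle\delta,w\rangle\ge\|\delta\|^2$, so Lemma 4.2(1) gives (4.2). Where all constraints are equalities, $\langle M'^*x,w\rangle=\langle x-\mathbb 1y,b\rangle$, which gives (4.3). ∎

### 4.1. The case of pure resolvent splitting

In this subsection we freeze $u$, take $u'=u$, and omit both from the notation. The forward conditions then hold trivially, as they do when $m=0$.

**Lemma 4.4.** *The map $M(y)=M$ does not depend on $y$, and $g(y)=g(0)+Ny$ for a linear map $N:\mathcal H\to\mathcal H^n$ with range in $\mathcal D^\perp$.*

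*Proof.* Let $R(y):\mathcal D^\perp\to\mathcal Z$ be the inverse of $M(y)$. It is affine in $y$, because $R(y)(b-b')=\zeta(y,b)-\zeta(y,b')$. Also, $R(y)^*M(y)^*$ is the orthogonal projection onto $\mathcal D^\perp$.

Fix $i\ne k$. The $i$th entry of $R(y)^*M_i(0)^*\xi$ minus its $k$th entry therefore has the form $\xi+B(y,\xi)$, with $B$ bilinear.

Let $y,\xi$ be linearly independent, and consider a run with $x=e_i\xi$. It is not stationary, so (4.2) at the point $0$ shows that $\delta$ is a positive multiple of $M_i(0)^*\xi$. Applying (4.2) at $y$ then gives
$$
\xi+B(y,\xi)=\nu_i\xi+(\nu_k-\nu_i)y,\qquad\nu_i,\nu_k\ge0.
$$
Thus $B(y,\xi)=\alpha\xi+\alpha'y$, with $1+\alpha\ge0$ and $1+\alpha+\alpha'\ge0$. Replacing $y$ by $ty$ gives $1+t\alpha\ge0$ for all $t\ne0$, so $\alpha=0$. Replacing $\xi$ by $t\xi$ then gives $\alpha'=0$.

Hence $B=0$, and $R(y)^*M_i(0)^*\xi\in\mathcal D^\perp$ is independent of $y$. The vectors $M_i(0)^*\xi$ span $\mathcal Z$, so $R$ is constant. Finally, $g(y)=M\zeta(y,b)-b$ is affine, and the sum of its entries is constant. ∎

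Define $G(z,x):=Mz-a(z,x)$ and $\hat G:=G-g(0)$.

**Lemma 4.5.** *If $x\notin\mathcal D$, then $\delta=\mu(z,x)M^*x$ with $\mu(z,x)>0$, and*
$$
\sum_i\hat G_i(z,x)=-N^*x,\qquad\langle x,\hat G(z,x)\rangle\ge\tfrac12\mu(z,x)\|M^*x\|^2.\tag{4.4}
$$
*If $x\in\mathcal D$, both relations hold with all sides zero.*

*Proof.* Let $x\notin\mathcal D$ and write $\delta=M^*q$. Taking $y=x_l$ in (4.2) shows that $q_k-q_l\in\mathbb R(x_k-x_l)$ for all $k,l$.

Now take $y$ outside all lines joining two distinct entries of $x$. Then $x-\mathbb 1y$ is regular, and (4.2) gives
$$
q_k-q_l=\nu_k(x_k-x_l)+(\nu_k-\nu_l)(x_l-y).
$$
Since $x_l-y\notin\mathbb R(x_k-x_l)$, all $\nu_k$ equal one number $\mu$. It is positive because $\delta\ne0$.

For these $y$, and hence by density for all $y$, inequality (4.3) reads
$$
\langle x,\hat G\rangle-\Big\langle y,\;N^*x+\sum_i\hat G_i\Big\rangle\ge\tfrac\mu2\|M^*x\|^2.
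$$
This is equivalent to (4.4). For $x=\mathbb 1y$, use $\hat G=Ny\in\mathcal D^\perp$. ∎

**Remark 4.6.** So far we have only used that $T$ does not increase the distance to any fixed point, a property that also makes $\operatorname{Fix}T$ closed and convex. By Lemma 4.5, this already forces each nonstationary step to be a relaxed projection onto the half-space $\{z':\langle M^*x,z-z'\rangle\ge\langle x,\hat G\rangle\}$, as in projective splitting [7, 8]. The next result uses full nonexpansiveness.

**Proposition 4.7.** *The factor $\mu(z,x)$ is constant, and $G(z,x)$ does not depend on $z$.*

*Proof.* **Step 1: $\|\hat G(z,x)\|\le\kappa\|x\|$, with $\kappa$ independent of $z$ and $x$.** In this step, label the resolvent calls of each run by their position in that run. Then $\hat G_k=c_kx_k+h_k$, where $c_k=\gamma_k^{-1}$ and $h_k$ are fixed before the $k$th answer. Put $q_k:=\sum_{l\le k}\langle x_l,\hat G_l\rangle$.

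Replace the $k$th answer by $\xi$ and all later resolvent answers by zero. By (4.4),
$$
q_{k-1}+\langle\xi,h_k\rangle+c_k\|\xi\|^2\ge0\quad\text{for all }\xi.
$$
Thus all $q_k$ are nonnegative, $\|h_k\|\le2\sqrt{c_kq_{k-1}}$, and $\sqrt{q_k}\le\sqrt{q_{k-1}}+\sqrt{c_k}\|x_k\|$. Consequently, in every run,
$$
\|h_k\|\le2\sum_{l<k}\sqrt{c_kc_l}\,\|x_l\|.\tag{4.5}
$$

It remains to bound the $c_k$, which we do by backward induction from $k=n$. Suppose $c_l\le\kappa_l$ in all runs, for all $l>k$. Replace the $k$th answer by $t\xi$, with $\|\xi\|=1$, and later answers by zero. Insert (4.5) into $\sum_l\hat G_l=-N^*x$, divide by $t$, and let $t\to\infty$. This gives
$$
c_k\le\|N\|+2\sqrt{c_k}\sum_{l>k}\sqrt{\kappa_l},
$$
which bounds $c_k$ independently of the run.

**Step 2: $\mu$ is constant.** Let $x\notin\mathcal D$ and $q:=M^*x$. Runs with the same $x$ are compatible, so (4.1) shows that $\mu(\cdot,x)$ is constant on each translate of $q^\perp$.

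Let $x'=x+e_i\xi$ be such that $q':=M^*x'$ and $q$ are linearly independent. Fix $z_0,z_0'$, and put $\mu:=\mu(z_0,x)$ and $\mu':=\mu(z_0',x')$. Every $w\in\mathcal Z$ can be written as $z'-z$ with $z\in z_0+q^\perp$ and $z'\in z_0'+q'^\perp$. For the runs $(z,x)$ and $(z',x')$,
$$
\langle\xi,\Delta a_i\rangle=\langle q'-q,w\rangle-\langle\xi,\Delta G_i\rangle .
$$
By Step 1, there is a constant $c$ such that these runs are compatible whenever $\langle q'-q,w\rangle\ge c$. By (4.1), $\langle\mu'q'-\mu q,w\rangle\ge0$ on that half-space. So $\mu'q'-\mu q$ is a multiple of $q'-q$, and $\mu=\mu'$.

Now let $x,x'\notin\mathcal D$ differ at most in entry $i$. Varying that entry moves $M^*x$ over an affine space of dimension at least two. We can therefore choose such a variation $x''$ with $M^*x''\notin\mathbb RM^*x\cup\mathbb RM^*x'$. Comparing both points with $x''$ gives $\mu(z,x)=\mu(z',x')$ for all $z,z'$.

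Finally, any two points outside $\mathcal D$ are joined by single-entry changes avoiding $\mathcal D$: pass through a tuple of $n$ distinct new entries. Hence $\mu$ is constant.

**Step 3: $G$ does not depend on $z$.** Fix $x,i,z,z'$, and let $\Delta a_i:=a_i(z',x)-a_i(z,x)$. Suppose $\langle\xi,\Delta a_i\rangle>0$. By (2.1), the runs $(z,x)$ and $(z',x+\varepsilon e_i\xi)$ are compatible for small $\varepsilon>0$. For them, $\Delta\delta=\varepsilon\mu M_i^*\xi\ne0$, so (4.1) gives $\langle\xi,M_i\Delta z\rangle>0$. As this holds for every such $\xi$,
$$
\Delta a_i\in\mathbb R_+M_i\Delta z.\tag{4.6}
$$
Therefore $G_i(z,x)=h(M_iz)$ for a map $h$ as in Lemma 4.2(2). By Step 1, $h$ is bounded, so it is constant. ∎

### 4.2. The general case

#### 4.2.1. Sufficient conditions

**Lemma 4.8.** *The scheme of Algorithm 1 is a fixed-point encoding if (a) holds. With $\theta=1$, it is nonexpansive if (b) holds.*

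*Proof.* A run is stationary exactly when $x\in\mathcal D$. Condition (a) and $\operatorname{Ran}M=\mathcal D^\perp$ then give both items of Proposition 3.1. For compatible runs, (b) gives
$$
0\le\langle\Delta x,\Delta a\rangle=\langle M^*\Delta x,\Delta z\rangle-\langle\Delta x,\Delta G\rangle\le\langle M^*\Delta x,\Delta z\rangle-\tfrac12\|M^*\Delta x\|^2,
$$
which is (4.1). ∎

#### 4.2.2. Necessary conditions

Restoring the dependence on $u$, Section 4.1 gives
$$
\delta=\mu(u)M(u)^*x,\qquad a=M(u)z-G(x,u),\qquad\sum_iG_i(x,u)=\sum_ju_j-N(u)^*x,\tag{4.7}
$$
and $G(\mathbb 1y,u)=g(0,u)+N(u)y$. To prove that a quantity is independent of $u$, it suffices to compare $u$ with $u'=u+e_j\eta$, where $\eta\ne0$.

**Lemma 4.9.** *The maps $M(u)=M$ and $N(u)=N$ do not depend on $u$. Moreover, for $x\notin\mathcal D$ and $u'=u+e_j\eta$,*
$$
\langle x,G(x,u)-g(0,u')\rangle+\langle v_j(z,x,u),\eta\rangle+\|\eta\|^2/\beta_j\ge0.\tag{4.8}
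$$

*Proof.* For a run $(z,x,u)$, the forward conditions in Lemma 4.3 say that $y$ lies in the half-space
$$
Y:=\{y:\beta_j\langle y-v_j,\eta\rangle\ge\|\eta\|^2\}.
$$
Take $x=e_i\xi$ with $\langle\xi,\eta\rangle\ne0$, and write $M_i(u)^*\xi=M(u')^*q$. For $k\ne i$ and $y\in Y\setminus\mathbb R\xi$, relation (4.2) gives
$$
q_i-q_k=\nu_i\xi+(\nu_k-\nu_i)y,\qquad\nu_i\ge0.
$$

Choose $t\ne0$ with $t\xi$ in the interior of $Y$. If $q_i-q_k\notin\mathbb R\xi$, take $y=t\xi+\varepsilon(q_i-q_k)$, with $\varepsilon$ small and of the same sign as $t$. This gives $\nu_i=-t/\varepsilon<0$, which is impossible. Hence $q_i-q_k\in\mathbb R\xi$ and $\nu_k=\nu_i$ for all $k$, so $M_i(u)^*\xi\in\mathbb RM_i(u')^*\xi$.

This holds for all $\xi\notin\eta^\perp$, and $M_i(u')^*$ is injective. By linearity, $M_i(u)=c_iM_i(u')$ for a scalar $c_i$. Since both $M(u)$ and $M(u')$ have range $\mathcal D^\perp$, all $c_i$ equal one number $c$.

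For each $z$, the operator $A_i$ called first satisfies $a_i(z,0,u)=a_i(z,0,u')$, that is,
$$
(c-1)M_i(u')z=g_i(0,u)-g_i(0,u').
$$
Finitely many proper affine subspaces cannot cover $\mathcal Z$, so $c=1$.

Now take any run with $x\notin\mathcal D$. By (4.3), (4.7) and density,
$$
\langle x,G(x,u)-g(0,u')\rangle+\big\langle y,\;\eta+(N(u)-N(u'))^*x\big\rangle\ge0\quad\text{for all }y\in Y.
$$
Thus $\eta+(N(u)-N(u'))^*x\in\mathbb R_+\eta$. Replacing $x$ by $tx$, for all $t\neq0$, shows that $N(u)=N(u')$. Minimizing over $Y$ then gives (4.8). ∎

**Lemma 4.10.** *The inputs $v=K(x,u)$ do not depend on $z$, and $\mu$ does not depend on $u$. After rescaling the state so that $\mu=1$, condition (b) holds.*

*Proof.* **Step 1: the inputs.** Fix $x$, $u$ and $u'=u+e_j\eta$. By (4.7) and Lemma 4.9, there is an $i$ with
$$
\omega:=G_i(x,u')-G_i(x,u)\ne0.
$$
So $C_j$ is called before $A_i$ in $(z,x,u)$ and in $(z,x,u')$, for every $z$. Changing $x_i$ in these runs therefore leaves $v_j$ unchanged.

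Put $\varphi(z):=\langle v_j(z,x,u),\eta\rangle$. We claim that
$$
M_i(z'-z)\notin\mathbb R\omega\quad\Longrightarrow\quad\varphi(z')-\varphi(z)<\|\eta\|^2/\beta_j.\tag{4.9}
$$
Suppose that $z,z'$ violate this. Then $(z,x+e_i\xi,u)$ and $(z',x+e_i\xi',u')$ satisfy the forward conditions for all $\xi,\xi'$. For $\xi'=\xi$ they are compatible, so
$$
\big(\mu(u')-\mu(u)\big)\big(\langle M^*x,\Delta z\rangle+\langle\xi,M_i\Delta z\rangle\big)\ge0\quad\text{for all }\xi.
$$
Since $M_i\Delta z\ne0$, we get $\mu(u')=\mu(u)$. The argument for (4.6) now applies with $\xi=0$ and $\xi'$ small. It gives $M_i\Delta z-\omega\in\mathbb R_+M_i\Delta z$, contradicting the linear independence of $\omega$ and $M_i\Delta z$. This proves (4.9).

Given any $z,z'$, choose $z''$ with $M_i(z''-z)$ and $M_i(z'-z'')$ outside $\mathbb R\omega$. Applying (4.9) twice gives
$$
\langle v_j(z',x,u)-v_j(z,x,u),\eta\rangle<2\|\eta\|^2/\beta_j .
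$$
This holds for all $\eta\ne0$, so $v_j(z',x,u)=v_j(z,x,u)$.

**Step 2: the factor $\mu$.** Choose $i$ with $g_i(0,u')\ne g_i(0,u)$. Then $G_i(\mathbb 1y,u')\ne G_i(\mathbb 1y,u)$ for all $y$. As in Step 1, $C_j$ precedes $A_i$ in these runs, so
$$
K_j(\mathbb 1y+e_i\xi,u)=K_j(\mathbb 1y+e_i\xi,u')=y\quad\text{for all }y,\xi.
$$
Take $y=\eta/\beta_j$, $\xi\notin\mathbb Ry$, $x=e_i\xi$ and $x'=\mathbb 1y+e_i(\xi-y)$. The pair $(x,u),(x',u')$ satisfies the forward conditions, and $\Delta x$ is regular because $\Delta x_i=0$. By (4.1) and Lemma 4.2(1),
$$
\mu(u')x'-\mu(u)x-(\nu_k\Delta x_k)_k\in\mathcal D
$$
for some $\nu$. Comparing entry $i$ with any other entry gives $(\mu(u')-\mu(u))\xi\in\mathbb Ry$. Hence $\mu$ is constant. Dividing the state by $\sqrt\mu$ replaces $M$ by $\sqrt\mu M$ and $\mu$ by $1$.

**Step 3: condition (b).** Let $(x,u),(x',u')$ be any pair with all $\sigma_j\ge0$. If $\Delta x$ is regular, choose $\Delta z$ with $\langle\Delta x_i,M_i\Delta z-\Delta G_i\rangle=0$ for all $i$. The resulting runs are compatible, and (4.1) says $Q\ge0$.

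Otherwise, the entries of $\Delta x$ are nonzero and span a line. By Step 1, every $C_j$ precedes some $A_i$, so the last call in $(0,x',u')$ is a resolvent call. Perturb its answer in a direction transversal to that line. This makes $\Delta x$ regular, leaves $K(x',u')$ unchanged, and changes $G(x',u')$ continuously by (2.1). Passing to the limit gives $Q\ge0$. ∎

**Lemma 4.11.** *We have*
$$
G(x+\mathbb 1y,u)=G(x,u)+Ny,\qquad K_j(x+\mathbb 1y,u)=K_j(x,u)+y.\tag{4.10}
$$
*The step sizes are constant, and $G,K$ are Lipschitz continuous. Moreover, $Q\ge\sum_j\sigma_j$ whenever the nonzero $\Delta u_j$ are linearly independent.*

*Proof.* **Step 1: translations.** Apply (b) to $(x+\mathbb 1y,u)$ and $(x+e_i\xi,u)$. By (4.7) and (2.1),
$$
\big\langle\xi,\;G_i(x,u)+\gamma_i(0,x,u)^{-1}\xi-G_i(x+\mathbb 1y,u)+N_iy\big\rangle\ge0\quad\text{for all }\xi.
$$
The term linear in $\xi$ must vanish, which is the first identity.

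The second is known for $x\in\mathcal D$, so let $x\notin\mathcal D$. Put $k:=K_j(x+\mathbb 1y,u)-K_j(x,u)$. For the pair $(x,u)$, $(x+\mathbb 1y,u+e_j\eta)$ we have
$$
Q=\langle y,\eta\rangle,\qquad\sigma_j=\langle k,\eta\rangle-\|\eta\|^2/\beta_j,
$$
and the other $\sigma_l$ vanish. Applying (b) to small multiples of $\eta$ shows that $\langle k,\eta\rangle>0$ implies $\langle y,\eta\rangle\ge0$. Hence $k\in\mathbb Ry$.

This holds at every translate of $x$, so Lemma 4.2(2) shows that $h(y):=K_j(x+\mathbb 1y,u)-y$ equals $h(0)+cy$. Inequality (4.8) at $x+\mathbb 1y$ becomes
$$
\langle x,G(x,u)-g(0,u+e_j\eta)\rangle+\langle h(y),\eta\rangle+\|\eta\|^2/\beta_j\ge0\quad\text{for all }y.
$$
Therefore $c=0$.

**Step 2: the inequality.** By (4.7) and (4.10), replacing $x'$ by $x'+\mathbb 1y$ adds $\langle y,\Delta u_j\rangle$ to $\sigma_j$ and $\sum_j\langle y,\Delta u_j\rangle$ to $Q$. So $Q-\sum_j\sigma_j$ is unchanged. If the nonzero $\Delta u_j$ are independent, some $y$ makes every $\sigma_j$ zero. Then (b) gives $Q-\sum_j\sigma_j\ge0$.

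**Step 3: step sizes and continuity.** Write $w=(x,u)$ and
$$
\Phi(w):=\big(G(w),\,(u_j/\beta_j-K_j(w))_j\big)\in\mathcal H^{n+m}.
$$
For the pairs in Step 2, $\langle\Delta w,\Delta\Phi\rangle\ge Q-\sum_j\sigma_j\ge0$. Also, $\Phi_k(w+e_k\xi)=\Phi_k(w)+c_k(w)\xi$, where $c_k$ is a reciprocal step size or some $\beta_j^{-1}$. In particular, the step sizes do not depend on $z$, and $c_k$ does not depend on $w_k$.

Let $w'=w+e_l\eta$ with $\eta\neq0$, and let $k\ne l$. Use the order of calls at $z=0$. If $k$ precedes $l$, then $\Phi_k$ and $c_k$ agree at $w$ and $w'$. Otherwise, compare $w+e_k\rho$ with $w'+e_k(\rho+\xi)$, where $\xi\notin\mathbb R\eta$:
$$
c_l(w)\|\eta\|^2+\big\langle\xi,\;\Phi_k(w')-\Phi_k(w)+(c_k(w')-c_k(w))\rho\big\rangle+c_k(w')\|\xi\|^2\ge0.
$$
Since $\rho$ is arbitrary, $c_k(w')=c_k(w)$. Thus every $c_k$ is constant. The inequality extends to all $\xi$ by continuity and gives $\|\Phi_k(w')-\Phi_k(w)\|\le2\sqrt{c_kc_l}\,\|\eta\|$. So $\Phi$ is Lipschitz continuous. ∎

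We can now state the main result.

**Theorem 4.12.** *Let $2\le\dim\mathcal H<\infty$ and $\theta\in(0,1)$. A scheme is a fixed-point encoding and is $\theta$-averaged for every problem (1.1) if and only if it is equivalent to an instance of Algorithm 1.*

*In every instance, $L$ and $K$ are Lipschitz continuous. If $\dim\mathcal H\ge m$, condition (b) can be replaced by*

- **(b′)** *$Q\ge\sigma_1+\dots+\sigma_m$ for all pairs $(x,u),(x',u')$.*

*Proof.* Sufficiency is Lemma 4.8. For necessity, pass to the associated nonexpansive scheme. After rescaling, Lemmas 4.9–4.11 give
$$
a=Mz-G(x,u),\qquad v=K(x,u),\qquad\delta=M^*x,
$$
with constant step sizes and with (b). Put $L:=\Gamma^{-1}x-G$. Then $p_i=x_i+\gamma_ia_i=\gamma_i(M_iz+L_i)$. The calls made at $z=0$ show that $(L,K)$ is causal. Propositions 3.1 and 3.3 give (a).

By sufficiency, Lemma 4.11 applies to every instance, which gives Lipschitz continuity. If $\dim\mathcal H\ge m$, the pairs with linearly independent $\Delta u_j$ are dense, so that lemma also gives (b′). Clearly (b′) implies (b). ∎

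**Remark 4.13.** All our test operators are subdifferentials, and the test problem in Lemma 4.1 is coercive. Hence the class does not grow if (P4) is imposed only for subdifferentials, and (P5) only for solvable problems of that kind.

## 5. Algorithm 1: special cases and sharpness

### 5.1. Scalar coefficients

The model of [1, Definition 2.1] has a fixed order of calls, constant step sizes, and real matrices such that
$$
a=Mz-(\Gamma^{-1}-L)x-Hu,\qquad v=Kx+Z^{(1)}z+Z^{(2)}u,\qquad z^+=Uz-Vx-Z^{(3)}u.
$$
Such a method is defined on every Hilbert space. As in [1], fixed-point encoding is here required on all of them.

**Corollary 5.1.** *Let $\mathcal H$ be any real Hilbert space with $\dim\mathcal H\ge2$. A method of this form is a fixed-point encoding and is $\theta$-averaged for all problems on $\mathcal H$ if and only if, after rescaling the state, (1.2) holds and*
$$
U=I,\quad V=\theta M^T,\quad Z^{(1)}=Z^{(2)}=Z^{(3)}=0,
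$$
$$
\operatorname{Null}M^T=\mathbb R\mathbb 1,\quad H^T\mathbb 1=K\mathbb 1=\mathbb 1,\quad\mathbb 1^T(\Gamma^{-1}-L)\mathbb 1=0.
$$

*Proof.* For real $x,u$, the expression $Q-\sum_j\sigma_j$ is the quadratic form
$$
P(x,u)=x^T(\Gamma^{-1}-L)x-\tfrac12\|M^Tx\|^2+x^T(H-K^T)u+u^T\operatorname{diag}(\beta)^{-1}u.
$$
Minimizing over $u$ shows that $P\ge0$ is equivalent to (1.2). Applied coordinatewise, it gives (b′) on any Hilbert space. Sufficiency follows, since the proof of Lemma 4.8 does not use the dimension.

For necessity, restrict (4.1) to runs in a plane of $\mathcal H$, and apply Theorem 4.12 there. This gives (b) and all the listed identities. Given real $x,u$ and a large $R$, choose $t_j$ with
$$
(Kx)_ju_j-u_j^2/\beta_j+Rt_j-t_j^2/\beta_j=0,\qquad t_j\to0\text{ as }R\to\infty.
$$
The planar increment with first coordinates $(x,u)$ and second coordinates $(R\mathbb 1,t)$ has all $\sigma_j=0$. By (b),
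$$
0\le P(x,u)+P(R\mathbb 1,t)=P(x,u)+\sum_jt_j^2/\beta_j .
$$
Letting $R\to\infty$ gives $P(x,u)\ge0$. ∎

### 5.2. Douglas–Rachford and Davis–Yin

**Corollary 5.2.** *Let $n=2$ and $\hat\beta:=\sum_j\beta_j$. Up to exchanging $A_1,A_2$ and an affine change of state, the instances of Algorithm 1 are exactly*
$$
x_1=J_{\gamma A_1}(w),\qquad x_2=J_{\gamma A_2}\Big(2x_1-w-\gamma\sum_jC_j(x_1)\Big),\qquad w^+=w+\Theta(x_2-x_1),
$$
*where $\gamma>0$ and $\Theta$ is self-adjoint with $0\prec\Theta\preceq\theta(2-\gamma\hat\beta/2)\,\mathrm{Id}$.*

*Proof.* The first and last calls are resolvent calls, say to $A_1$ and $A_2$. So $L_1$ is constant and $K_j$ is independent of $x_2$, and (a) gives $K_j=x_1$. With $\gamma:=\gamma_1$, we have $Ny=(y,-y)/\gamma$, and (4.7) gives
$$
G_2=(x_2-2x_1)/\gamma+\sum_ju_j+L_1.
$$
Setting $w=\gamma(M_1z+L_1)$ and $\Theta=\theta\gamma M_1M_1^*$ yields the stated iteration. Every positive definite $\Theta$ has this form.

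With $d:=\Delta x_2-\Delta x_1$,
$$
Q-\sum_j\sigma_j=\Big(\frac1\gamma-\frac{\hat\beta}4\Big)\|d\|^2-\frac12\|M_1^*d\|^2+\sum_j\frac1{\beta_j}\Big\|\Delta u_j+\frac{\beta_j}2d\Big\|^2 .
$$
So the bound on $\Theta$ implies (b′). Conversely, $\Delta x_1=-d/2$ and $\Delta u_j=-\beta_jd/2$ make all $\sigma_j$ zero, so (b) implies the bound. ∎

### 5.3. Nonlinear methods

Our remaining examples call $A_1,C_1,\dots,C_m,A_2,\dots,A_n$ in this order. Put $d_i:=x_i-x_1$ for $i\ge2$. For $c>\tau\ge0$, take $K_j=x_1$ and
$$
G_1=(n-1)(c-\tau)x_1,\qquad G_i=cd_i-(c-\tau)x_1+E_i\quad(i\ge2),\tag{5.1}
$$
where $E_i$ depends only on earlier answers and $\sum_{i\ge2}E_i=\sum_ju_j$. Then (a) holds, and
$$
Q-\sum_j\sigma_j=c\|\Delta d\|^2-\tfrac12\|M^*\Delta x\|^2+\tau\Big\langle\Delta x_1,\sum_i\Delta d_i\Big\rangle+\langle\Delta d,\Delta E\rangle+\sum_j\frac{\|\Delta u_j\|^2}{\beta_j}.\tag{5.2}
$$

**Proposition 5.3.** *Algorithm 1 has an instance with non-affine $(L,K)$ if and only if $n\ge3$ and $n+m\ge4$.*

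*Proof.* Corollary 5.2 covers $n=2$. Let $(n,m)=(3,0)$. Relabel so that $A_1$ is called first and, when $x_1=0$, $A_2$ is called second. On $\{x_1=0\}$, both $G_1$ and $G_2$ are affine by (2.1), and $G_3$ is affine by (4.7). By (4.10), $G$ is affine everywhere.

In the remaining cases, the tuple $(d_2,\dots,d_{n-2},u)$ is nonempty. Let $\varphi$ be any non-affine Lipschitz function of it with values in $\mathcal H$. In (5.1), take $\tau=0$, $M^*x=d$, $E_{n-1}=\varphi$, $E_n=\sum_ju_j-\varphi$, and all other $E_i=0$. By Young's inequality, (5.2) is nonnegative for large $c$. ∎

### 5.4. Sharpness of the dimension thresholds

**Example 5.4 (Theorem 4.12 and Corollary 5.1 fail for $\mathcal H=\mathbb R$).** In (5.1), take $\tau=1$, $M^*x=d$, $E_n=\sum_ju_j$, all other $E_i=0$, and $c=n+1+\sum_j\beta_j$. By Lemma 4.8, this is a fixed-point encoding. Conditions (b) and (1.2) fail under every rescaling, since (5.2) is unbounded below for $\Delta u=0$.

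Nevertheless, with $\theta=1$ the method is nonexpansive on $\mathbb R$. Between two evaluations, each resolvent acts on increments as multiplication by a slope in $[0,1]$, and $C_j$ by a slope in $[0,\beta_j]$. For fixed $\Delta z$, the vector $\Delta z^+$ is affine in each resolvent slope separately. By convexity of the norm, we may assume that these slopes are $0$ or $1$.

Dropping $\Delta$, we then have $x_i=0$ or $a_i=0$ for each $i$, and $x_1u_j\ge u_j^2/\beta_j$. Hence $\|z\|^2-\|z^+\|^2=2Q$, where
$$
Q=(c-\tfrac12)\|d\|^2+x_1\sum_id_i+\sum_j(x_1+d_n)u_j.
$$
If some $x_i=0$, then $|x_1|\le\|d\|$, and
$$
Q\ge\Big(c-\tfrac12-\sqrt n-\tfrac14\sum_j\beta_j\Big)\|d\|^2\ge0.
$$
Otherwise $a=0$, so $0=\sum_iG_i=c\sum_id_i+\sum_ju_j$. Since $1-1/c\ge\frac12$,
$$
Q\ge(c-\tfrac12)\|d\|^2+\sum_j\Big(\frac{u_j^2}{2\beta_j}+d_nu_j\Big)\ge\Big(c-\tfrac12-\tfrac12\sum_j\beta_j\Big)\|d\|^2\ge0.
$$

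For $(n,m)=(2,0)$, this is Douglas–Rachford with unequal step sizes, whose convergence on $\mathbb R$ was settled in [12]. The example also corrects [1, Remark 4.6], which asserts that dimension one suffices when $m=0$. The argument preceding that remark infers $\det S=0$ from $\mathbb 1^TS\mathbb 1=0$, which is not valid for an indefinite matrix $S$. In dimension at least two, the conclusion of [1, Theorem 4.5] holds by Corollary 5.1.

**Example 5.5 (Condition (b′) is not necessary if $n\ge3$ and $\dim\mathcal H<m$).** In (5.1), take $\tau=0$, $E_2=\sum_jH_ju_j$, $E_3=\sum_j(\mathrm{Id}-H_j)u_j$, and all other $E_i=0$, with linear maps $H_j$ on $\mathcal H$. Put
$$
\ell_j(d):=-\tfrac{\beta_j}2\big(H_j^*d_2+(\mathrm{Id}-H_j^*)d_3\big).
$$
Dropping $\Delta$, for large $c$ the expression (5.2) equals $P_0(d,u)-\frac12\|M^*x\|^2$, where
$$
P_0(d,u)=\tfrac12\|Wd\|^2+\sum_j\|u_j-\ell_j(d)\|^2/\beta_j
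$$
and $W$ is invertible.

Fix $\bar d$ whose only nonzero entry is $\bar d_2$. Since $m>\dim\mathcal H$, we can choose the $H_j$ so that the vectors $\bar u_j:=\ell_j(\bar d)$ are nonzero and have $0$ in the interior of their convex hull. For $u$ near $\bar u$, no $x_1$ satisfies $\langle x_1,u_j\rangle\ge\|u_j\|^2/\beta_j$ for all $j$. So the closure $\mathcal K$ of the symmetric cone of pairs $(d,u)$ admitting such an $x_1$ meets $\mathbb R(\bar d,\bar u)$ only at zero.

Let $\lambda(d):=\langle W\bar d,Wd\rangle/\|W\bar d\|$. The form $P_0-\frac12\lambda^2$ is nonnegative and vanishes exactly on that line. By compactness, it is at least $\frac\varepsilon2\|d\|^2$ on $\mathcal K$, for some $\varepsilon>0$. Choose $M$ with $\|M^*x\|^2=\lambda(d)^2+\varepsilon\|d\|^2$. Then (b) holds, while (b′) fails at $(\bar d,\bar u)$.

## 6. Conclusions

In finite dimension at least two, constant step sizes and a linear update follow from frugality, minimal lifting, fixed-point encoding and averagedness. Nonlinearity can occur only in how earlier answers enter later calls, and Algorithm 1 lists all the possibilities. Our results concern a single averaged map. They do not cover parameters that change with the iteration counter, nor Ryu's question [13] about unconditionally convergent methods.

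## Appendix A. Missing proofs

*Proof of Lemma 3.2.* Call a real function on $S$ *quasi-affine* if its sublevel and superlevel sets are closed and convex. Such a function is continuous, and it is monotone on segments. Each $\langle\xi,f_i\rangle$ is quasi-affine, so $f$ is continuous. If $f$ is injective, invariance of domain gives $\dim S\le r\dim\mathcal H$. This bound therefore holds in both cases.

**Step 1: $S$ is affine.** We prove the following by induction on $k$. If quasi-affine functions $(h_1,\dots,h_k)$ map a closed convex set $S$ onto $\mathbb R^k$, then $\dim S\ge k$, with equality only if $S$ is affine. The case $k=0$ is trivial.

For $k\ge1$, the slices $S_t:=\{h_1=t\}$ are disjoint, closed and convex, and $(h_2,\dots,h_k)$ maps each of them onto $\mathbb R^{k-1}$. Only countably many slices can have interior in $\operatorname{aff}S$. For all the others, $k-1\le\dim S_t<\dim S$. Hence $\dim S\ge k$.

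If $\dim S=k$, the induction hypothesis shows that these other slices are hyperplanes of $\operatorname{aff}S$. Being disjoint, they are parallel. The closed convex set $S$ is then the product of such a hyperplane with a closed interval $I$. Along a transversal, $h_1$ is a continuous monotone function on $I$ that is unbounded above and below. So $I=\mathbb R$, and $S$ is affine.

Applying this to the coordinates of $f$, we may identify $S$ with $\mathbb R^{r\dim\mathcal H}$.

**Step 2: $f$ is affine.** Fix $i$, and put $h_\xi:=\langle\xi,f_i\rangle$ for $\xi\ne0$. Each sublevel set of $h_\xi$ is nonempty, closed and convex, with nonempty convex complement. These sets are therefore nested half-spaces. So $h_\xi=\varphi_\xi\circ\ell_\xi$, with $\ell_\xi$ a linear functional and $\varphi_\xi$ continuous and monotone.

Choose $\eta$ linearly independent of $\xi$. The pair $(h_\xi,h_\eta)$ maps onto $\mathbb R^2$, which is not a monotone curve. Thus $\ell_\xi,\ell_\eta$ are independent, and likewise $\ell_\xi,\ell_{\xi+\eta}$.

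Pick $w$ with $\ell_\xi(w)=1$ and $\ell_{\xi+\eta}(w)=0$. The function $h_\xi+h_\eta=h_{\xi+\eta}$ is constant in direction $w$, so
$$
\varphi_\xi(s+\tau)-\varphi_\xi(s)=\varphi_\eta(t)-\varphi_\eta\big(t+\tau\ell_\eta(w)\big)\quad\text{for all }s,t,\tau\in\mathbb R.
$$
The increments of the continuous function $\varphi_\xi$ do not depend on $s$, so $\varphi_\xi$ is affine. Hence $f$ is an affine surjection between spaces of equal dimension, and so a bijection. ∎
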